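\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}
\def\noi{\par\medskip\noindent}

\begin{document}

\title{On spatial majority voting without stable sets: generic non-existence for Euclidean voters in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether spatial majority voting admits a von Neumann--Morgenstern stable set. For Euclidean preferences in the plane we show that there is {\em no} stable set for a set of distributions of ideal points which is {\em open and dense} in the weak topology. This holds on every closed convex policy set containing the ideal points. In each dimension $k\geq2$, the probability that a large electorate of Euclidean voters with independent standard normal ideal points has no stable set is bounded away from zero. Finally, with a large {\em even} number of voters and strictly concave quadratic pay-offs in three dimensions, there may be no stable set although the core is a single interior point. With an {\em odd} number of voters this cannot happen.
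\end{abstract}

\noi {\em Keywords:} Spatial Voting Situations; Stable Set; Core; Genericity.

\section{Introduction}

A familiar feature of majority voting in several dimensions is that the core is often empty, and in several precise senses generically so (Plott, 1967; Rubinstein, 1979; Banks et al., 2006). The classical substitute is the stable set of von Neumann and Morgenstern (1944): a set of policies none of which beats another, and which between them beat every other policy. For example, place three Euclidean voters at the vertices of an equilateral triangle. The core is empty, but the midpoints of the three sides form a stable set.

With an odd number of voters and strictly concave pay-offs, a non-empty core consists of a Condorcet winner (Cox, 1987), and so it is a stable set. Bhattacharya and Ciardiello (2022, 2024), following Bhattacharya et al.\ (2018), showed that with an even number of voters, under regularity assumptions, a singleton interior core is never a stable set. For Euclidean voters they later showed, again under regularity assumptions, that it can still be reached by a finite chain of dominations (Bhattacharya and Ciardiello, 2026). These results leave open whether there is {\em any} stable set when there is no Condorcet winner.

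Doubts about existence were among the reasons that led McKelvey et al.\ (1978) to propose a different solution for spatial games. As far as we know, however, the non-existence found in that literature concerns stable sets of a special (``main simple'') form. The games without stable sets of Lucas (1969) and Lucas and Rabie (1982) are specially built games with side payments. We know of no earlier proof that majority voting by Euclidean voters over a convex set can have no stable set of any form.

In this paper we show that in the plane this is the {\em generic} case: there is no stable set for a weakly open and dense set of distributions of Euclidean ideal points. In every dimension $k\geq2$ the same failure occurs, with probability bounded away from zero, in large electorates drawn from the standard normal distribution. We also show that, in three dimensions and with quadratic pay-offs, it can occur under the exact assumptions of Bhattacharya and Ciardiello (2022).

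One might object that a Condorcet cycle on three alternatives already has no stable set. But a convex policy set always contains ties, and stable sets can be built from them, as the triangle shows. We have to exclude every set of mutually tied policies, finite or infinite. To do so we use both parities. An even electorate has so many ties that it is hard for a {\em small} set to beat everything else; for a single point this is the observation of Bhattacharya and Ciardiello. When ties are rare, as in an odd electorate, it is hard for a {\em large} set to be internally stable. We add to an even electorate an arbitrarily small group of tie-breakers, chosen so that both obstructions hold at once.

Section 2 sets up the model. Section 3 states and proves the results, and Section 4 records an implication and some open questions.

\section{Preliminary definitions and notation}

A voting situation $G=(Z,N,(u_i)_{i\in N})$ consists of a closed convex policy set $Z\subseteq\R^k$, a finite set $N$ of voters, and continuously differentiable, strictly concave pay-offs $u_i$. Policy $x$ {\em beats} policy $y$, written $x\succ y$, if $u_i(x)>u_i(y)$ for more than half of the voters. The {\em core} is the set of unbeaten policies. A {\em Condorcet winner} beats every other policy.

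\begin{Def}[Stable Set]
A set $V\subseteq Z$ is internally stable if no point of $V$ beats another. It is a stable set if, in addition, every point of $Z\setminus V$ is beaten by some point of $V$.
\end{Def}

A {\em Euclidean} voter with ideal point $p$ has the pay-off $-|x-p|^2$. We describe a Euclidean electorate by a Borel probability measure $\mu$ on $\R^k$, the distribution of its ideal points. Then $x\succ y$ means $\mu\{p:|x-p|<|y-p|\}>1/2$. A finite electorate is identified with its empirical distribution. The space $\mathcal P(\R^k)$ of distributions carries the topology of weak convergence.

\begin{Def}[Strong Instability]
A distribution $\mu$ is strongly unstable if for every internally stable $V\subseteq\R^k$ there is a single point $z$ which beats every point of $V$.
\end{Def}

Let $Z$ be any closed convex set containing the support of such a $\mu$. Then $z$ can be taken in $Z$, since projecting it on $Z$ harms no voter. The point $z$ is not in $V$, and no point of $V$ beats it. So {\em a strongly unstable electorate has no stable set in $Z$.} Strong instability is preserved by similarities of $\R^k$.

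Let $S$ be the unit sphere of $\R^k$. For $x\neq y$ put
$$v(x,y)=\frac{x-y}{|x-y|},\qquad c(x,y)=\frac{|x|^2-|y|^2}{2|x-y|}.$$
The {\em bisector} of $x$ and $y$ is the hyperplane $\ip{p}{v(x,y)}=c(x,y)$. A voter at $p$ strictly prefers $x$ if and only if $\ip{p}{v(x,y)}>c(x,y)$. For continuous $r:S\to\R$ write
$$[x,y]_r=r(v(x,y))-c(x,y),$$
$$U(r)=\bigl\{\mu:\ \mu\{p:\ip pv>r(v)\}>1/2\ \text{ for all } v\in S\bigr\}.$$
If $r(v)$ is the unique median of $\ip pv$ for each $v$, then $x\succ y$ if and only if $[x,y]_r>0$. This is the description of majority rule by median hyperplanes (Davis et al., 1972), and it motivates the next definition.

\begin{Def}[$r$-Solution]
A non-empty compact set $V\subset\R^k$ is an $r$-solution if
\begin{itemize}
\item[(a)] $[x,y]_r\geq0$ for all distinct $x,y\in V$; and
\item[(b)] there is no $z\notin V$ with $[z,y]_r>0$ for all $y\in V$.
\end{itemize}
\end{Def}

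If $h$ is odd, that is, $h(-v)=-h(v)$, then $[y,x]_h=-[x,y]_h$. Condition (a) then says that $[x,y]_h=0$ for all distinct $x,y\in V$. We call any set with this property {\em $h$-tied}. Spaces of functions on $S$ carry the uniform norm.

\section{The results and some discussions}

Our main result is the first of the following three.

\noi{\bf Proposition 1} {\em There is an open and dense set $\mathcal O\subset\mathcal P(\R^2)$ all of whose members are strongly unstable. In particular, a Euclidean electorate $\mu\in\mathcal O$ has no stable set in any closed convex policy set containing its support.}

\noi{\bf Proposition 2} {\em For every $k\geq2$ there are $c_k>0$ and $n_k$ with the following property. For every $n\geq n_k$, even or odd, there is an open set $E_n\subset(\R^k)^n$ of profiles of Euclidean ideal points, all strongly unstable, such that a profile of $n$ independent standard normal points lies in $E_n$ with probability at least $c_k$.}

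\noi{\bf Proposition 3} {\em For every sufficiently large even $|N|$ there is a voting situation, with $Z\subset\R^3$ compact and with strictly concave quadratic pay-offs, such that the core is a single interior point of $Z$, this point is no voter's ideal point, and there is no stable set.}

\noi{\em Remark 1} Empirical distributions converge weakly almost surely. So if voters are drawn independently from any $\mu\in\mathcal O$, then almost surely all sufficiently large samples have no stable set. The restriction $k\geq2$ is needed: on a line the median interval of a finite electorate is a stable set.

\noi Proposition 3 should be compared with the following known result (Cox, 1987, p.~411), which we do not use.

\noi{\bf Proposition $3'$} {\em If $|N|$ is odd and the core is non-empty, then the core consists of a Condorcet winner, and hence is the unique stable set.}

\subsection{Some facts and two reductions}

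\noindent{\bf Fact 1} For continuous $r$ the set $U(r)$ is open. If $\mu\in U(r)$ and $[x,y]_r\geq0$, then $x\succ y$.

\noi The second assertion is immediate. For the first, let $\mu_j\to\mu$ and $v_j\to v$. The law of $\ip p{v_j}-r(v_j)$ under $\mu_j$ converges to the law of $\ip pv-r(v)$ under $\mu$. By the portmanteau theorem and the compactness of $S$, the complement of $U(r)$ is therefore closed.

\noi{\bf Fact 2} Let $k\geq2$, let $\sigma$ be the uniform distribution on $S$, and put $Tf(v)=\int_{\ip wv>0}f(w)\,d\sigma(w)$. Then $T$ multiplies each spherical harmonic of odd degree by a non-zero constant (Groemer, 1996, Section 3.4). Hence the functions $Tf$, with $f$ odd and continuous, are dense among the odd continuous functions.

\noi{\bf Fact 3} There is a constant $B$, depending only on $k$, such that the empirical distribution $\mu_n$ of $n$ independent draws from any $\nu\in\mathcal P(\R^k)$ satisfies $\mathbb E\sup_A|\mu_n(A)-\nu(A)|\leq B/\sqrt n$, where $A$ ranges over the open half-spaces (Vershynin, 2018, Theorem 8.3.23).

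\noi{\bf Lemma 1} {\em Let $h$ be odd and continuous, and suppose that there is no $h$-solution. Then for some $\varepsilon>0$ every $\mu\in U(h-\varepsilon)$ is strongly unstable.}

\noi{\bf Proof of Lemma 1.} Otherwise there are numbers $\varepsilon_j\to0$ in $(0,1]$, distributions $\mu_j\in U(h-\varepsilon_j)$, and sets $V_j$, internally stable for $\mu_j$, such that no point beats all of $V_j$.

We first bound $V_j$, by the argument of McKelvey (1986) for the uncovered set. Put $R=1+\max|h|$. If $|y|\geq|x|+2R$, then $c(x,y)\leq-R$, so $x\succ y$ by Fact 1. The origin does not beat all of $V_j$, so $V_j$ has a point of norm less than $2R$. By internal stability all its points have norm less than $4R$.

Along a subsequence the closures of the $V_j$ converge, in the Hausdorff metric, to a non-empty compact set $V$. By Fact 1, $[x,y]_h<\varepsilon_j$ for all distinct $x,y\in V_j$. Hence $V$ is $h$-tied. Suppose that $z\notin V$ had $[z,y]_h>0$ for all $y\in V$. By compactness, for large $j$ we would have $[z,y]_h\geq\varepsilon_j$ for all $y\in V_j$, and $z$ would beat all of $V_j$. So $V$ is an $h$-solution, a contradiction. \qed

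\noi{\bf Lemma 2} {\em Let $k\geq2$, let $h$ be odd and continuous, and let $\varepsilon>0$. Let $\gamma$ be the standard normal distribution. There is an odd continuous $f$ on $S$ such that, for all small $t>0$, the formula $d\nu_t=(1+tf(p/|p|))\,d\gamma$ defines a probability measure with
$$\nu_t\{p:\ip pv>t(h(v)-\varepsilon)\}>\frac12+\frac{\varepsilon t}6\qquad\text{for all }v\in S.$$
In particular, $U(h-\varepsilon)$ is non-empty.}

\noi{\bf Proof of Lemma 2.} By Fact 2, choose $f$ with $|\sqrt{2\pi}\,Tf-h|<\varepsilon/2$. As $f$ is odd and bounded, $\nu_t$ is a probability measure for small $t$. Uniformly in $v$ and in bounded $s$,
$$\nu_t\{\ip pv>ts\}=\frac12-\frac{ts}{\sqrt{2\pi}}+t\,Tf(v)+O(t^2).$$
Take $s=h(v)-\varepsilon$ and note that $2\sqrt{2\pi}<6$. The image of $\nu_t$ under $p\mapsto p/t$ lies in $U(h-\varepsilon)$. \qed

\subsection{Breaking the ties of an even electorate}

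In this subsection $k=2$. Fix $2n$ ideal points $p_1,\dots,p_{2n}$ whose $4n$ coordinates are algebraically independent over $\mathbb Q$. In particular, no three of them are collinear. Let $a(v)\leq b(v)$ be the two middle values among the numbers $\ip{p_i}v$. Then $a(v)=-b(-v)$.

The set $\Pi=\{v:a(v)=b(v)\}$ is finite. For $v\in\Pi$ we call the line $\ip pv=b(v)$ a {\em halving line}. It contains exactly two ideal points $p_i,p_j$, and
\begin{equation}\label{near}
b(v')=\max\{\ip{p_i}{v'},\ip{p_j}{v'}\}\qquad\text{for all $v'$ near $v$.}
\end{equation}
Let $\mathcal H$ be the set of odd continuous $h$ with $a\leq h\leq b$. Its members represent ways of breaking the ties of this electorate. It is a complete metric space and contains $(a+b)/2$. Mixing with $(a+b)/2$ shows that the functions with $a<h<b$ off $\Pi$ are dense in $\mathcal H$.

\noi{\bf Lemma 3} {\em There is $h\in\mathcal H$ for which there is no $h$-solution.}

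\noi We deduce this from Baire's theorem and three further lemmas. The first two show that tied sets are generically small. The third shows that these small sets are generically not solutions.

Consider a finite tuple of distinct points, and call its unordered pairs {\em edges}. An edge is {\em halving} if its bisector is a halving line. The tuple is {\em admissible} if its parallel bisectors coincide, and any of its bisectors which is parallel to a halving line equals that line. For $h\in\mathcal H$ every $h$-tied tuple is admissible, because $h=b$ on $\Pi$. An admissible tuple has no three collinear points.

The {\em type} of an admissible tuple records its length, which edges have equal bisectors, and which edges have which halving lines as bisectors. The tuples of one type form a locally closed set. So we can cover all admissible tuples by countably many compact sets $C$, called {\em cells}, each of a single type and so small that the following hold.
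\begin{itemize}
\item[(i)] Each labelled triangle has constant orientation on $C$.
\item[(ii)] Let $L_1,\dots,L_s$ be the distinct non-halving bisectors. There are closed arcs $I_1,\dots,I_s$ such that the $2s$ arcs $\pm I_j$ are pairwise disjoint and miss $\Pi$, and $L_j$ has a unit normal in $I_j$ throughout $C$.
\end{itemize}
Whenever we make a small change to a function on $I_j$, we extend the change continuously, with the same norm, so that it vanishes outside a slightly larger arc.

We attach three numbers to an admissible tuple $W$. Let $\beta(W)$ be the number of its distinct bisectors. Let $\tau(W)$ be the transcendence degree over $\mathbb Q$ of the field generated by their coefficients $(v,c)$; thus $\tau(W)\leq2|W|$. Finally, each halving bisector of $W$ joins two ideal points. Let $\Gamma(W)$ be the simple graph formed by these pairs, without isolated vertices, and put
$$e(W)=\sum_{p\in\Gamma(W)}\min\{\deg p,2\}-(\text{number of edges of }\Gamma(W)).$$
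Call an admissible tuple $V$ {\em regular} if
\begin{equation}\label{reg}
\beta(W)+e(W)\leq\tau(W)\qquad\text{for every subtuple $W$ of $V$.}
\end{equation}

\noi{\bf Lemma 4} {\em Suppose that a cell $C$ contains no regular tuple. Then the set of $h\in\mathcal H$ for which some tuple in $C$ is $h$-tied is closed and nowhere dense.}

\noi{\bf Proof of Lemma 4.} The set is closed because $C$ is compact. Take $h\in\mathcal H$ with $a<h<b$ off $\Pi$. By an arbitrarily small odd change, which keeps $h$ in $\mathcal H$, we can arrange that $h=P_j+\alpha_j$ on each $I_j$. Here $P_j$ is a polynomial in $v$ with rational coefficients, and the constants $\alpha_1,\dots,\alpha_s$ together with the coordinates of the $p_i$ are algebraically independent. It suffices to show that any $h$-tied $V\in C$ would be regular.

Let $W$ be a subtuple with $s'$ distinct non-halving bisectors. Let $\Gamma(W)$ have $n_1$ leaves and $n_2$ other vertices. Since $c=h(v)$ for each bisector, the field generated by the bisectors of $W$ contains $s'$ of the $\alpha_j$. Adjoin to it the coordinates of the vertices of $\Gamma(W)$. The result has transcendence degree at least $s'+2n_1+2n_2$.

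On the other hand, a leaf lies on a bisector and so adds at most one to the transcendence degree. Any other vertex is the intersection of two bisectors and adds nothing. Hence $\tau(W)\geq s'+n_1+2n_2=\beta(W)+e(W)$. \qed

\noi{\bf Lemma 5} {\em Let $V$ be a regular tuple with $m$ points and $\ell$ halving edges. Then $m\leq5$, and its type has one of the following forms.
\begin{itemize}
\item[(A)] $\binom m2+\ell<2m$.
\item[(B)] $m\in\{3,4\}$, and the halving edges are either the sides of one triangle or all the edges. For each triangle of halving edges, the three bisectors pass through a common ideal point.
\item[(C)] $(m,\ell)$ is $(4,2)$ or $(5,0)$, and all the bisectors are distinct.
\end{itemize}}

\noi{\bf Proof of Lemma 5.} We begin with three observations.

{\em Graphs.} The number $e$ is additive over the components of $\Gamma$. A single edge has $e=1$. Any other connected graph, with $q$ non-leaf vertices and $f\leq\binom q2$ edges among them, has $e=2q-f$. It follows that:
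\begin{itemize}
\item if $\Gamma$ has from 1 to 10 edges, then $e\geq1$, except that $e=0$ for the complete graph $K_5$;
\item if $\Gamma$ has from 3 to 6 edges, then $e\geq3$, except that $e=2$ for stars and for $K_4$.
\end{itemize}

{\em Concurrent bisectors.} Suppose that $\tau(W)=2|W|$, so that the coordinates of $W$ are algebraically independent. Then three distinct bisectors through a point $p$ must belong to the sides of a triangle. Indeed, otherwise some point $x$ lies on just one of the three edges, say $\{x,y\}$. The other two edges determine $p$ without using $x$, and $|x-p|^2=|y-p|^2$ is a non-trivial algebraic relation. In particular, no four distinct bisectors are concurrent.

{\em Repeated bisectors.} Two edges with the same bisector are disjoint. Their four points form an isosceles trapezoid and so lie on a circle. Now let $W$ consist of four or five points on a circle with centre $o$, at angles $\theta_i$. Suppose that $q$ pairs of its edges have equal bisectors. No bisector serves three edges, so $\beta(W)=\binom{|W|}2-q$ and $q\leq5$.

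Each of the $q$ pairs gives a relation $\theta_i+\theta_j\equiv\theta_{i'}+\theta_{j'}\pmod{2\pi}$. Any three or fewer of the coefficient vectors are linearly independent. To see this, note that those with the same support are orthogonal. If two with different supports combined to give a third, both coefficients would be $\pm1$, and the third would have three even entries, which is impossible. So the numbers $\cos\theta_i,\sin\theta_i$ have transcendence degree at most $|W|-\min\{q,3\}$. Adding the centre gives
$$\tau(W)\leq2+|W|-\min\{q,3\}.$$
For $|W|=5$ this gives $\tau<\beta$, contrary to (\ref{reg}). So no five points of $V$ lie on a circle. For $|W|=4$ we have $q\leq3$ and $\tau\leq\beta$, so $e\leq0$ and $W$ has no halving edge. Adding the radius, we also see that the coordinates of these four points have transcendence degree at most $7-q$.

We now go through the values of $m$. If $m\leq2$, then (A) holds.

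Let $m=3$. Then (A) holds unless $\ell=3$. The three bisectors are concurrent, so $\tau\leq5$ and $e\leq2$. If $\ell=3$, the graph $\Gamma$ is therefore a star, which is (B).

Let $m=4$. If a bisector is repeated, then $\ell=0$ and (A) holds. Otherwise $\beta=6$ and $e\leq2$. Then $\ell\leq1$ gives (A) and $\ell=2$ gives (C). If $\ell\geq3$, then $\Gamma$ is a star or $K_4$, and $\tau=8$. By the second observation, a star comes from the three sides of a triangle, and the four vertices of $K_4$ are the circumcentres of the four triangles. This is (B).

Let $m=5$. Suppose that four of the points have $q\geq1$ pairs of equal bisectors. The fifth point is off their circle, so its four bisectors miss $o$ and are new. Then $\beta=10-q$ while $\tau\leq9-q$, contrary to (\ref{reg}). So $\beta=10$, which forces $e=0$ and $\tau=10$. The graph $K_5$ would require four concurrent bisectors. Hence $\ell=0$, which is (C).

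Finally, let $m\geq6$. By the case $m=5$, any six of the points have $15$ distinct bisectors, none of them halving. But their $\tau$ is at most $12$, a contradiction. \qed

\noi{\bf Lemma 6} {\em Let $C$ be a cell whose type has the form (A), (B) or (C). Then the set of $h\in\mathcal H$ for which $C$ contains an $h$-solution is closed and nowhere dense.}

\noi{\bf Proof of Lemma 6.} Conditions (a) and (b) are preserved under limits of functions and of tuples in $C$, so the set is closed. Take $h\in\mathcal H$ with $a<h<b$ off $\Pi$. Take any $\varepsilon>0$ so small that $h+2\varepsilon<b$ on the arcs $\pm I_j$. We shall find a member of $\mathcal H$ within $2\varepsilon$ of $h$ which has no solution in $C$.

Let $\mathcal R$ be the space of continuous $r$ with
$$\min\{h+\varepsilon,b\}\leq r\leq\min\{h+2\varepsilon,b\}.$$
Every $r\in\mathcal R$ equals $b$ near $\Pi$, and has $r(v)+r(-v)>0$ off $\Pi$. In this respect $r$ resembles the upper median of an even electorate. In Steps 1 and 2 we find $r\in\mathcal R$ with no $r$-solution in $C$. In Step 3 we replace it by an odd function.

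\noi{\em Step 1: forms (A) and (B).} Let $r\in\mathcal R$ and let $V\in C$ be an $r$-solution. Suppose first that $V=\{x\}$. Take $v\notin\Pi$. After changing the sign of $v$ if necessary, $r(v)>\ip xv$. Then $z=x+\lambda v$ violates (b) for small $\lambda>0$. So $m\geq2$.

Say that $w\in V$ {\em binds} $x\in V\setminus\{w\}$ if $[x,w]_r=0$. With $v=v(x,w)$ we have $[x,w]_r+[w,x]_r=r(v)+r(-v)$. So a non-halving edge binds in at most one direction, and there are at most $\binom m2+\ell$ binding ordered pairs.

For distinct $x,y\in V$, consider the {\em move of $x$ towards $y$}, given by $z_\lambda=x+\lambda(y-x)$ for $0<\lambda<1$. By (a),
\begin{align*}
[z_\lambda,y]_r&=[x,y]_r+\lambda|x-y|/2>0,\\
[z_\lambda,x]_r&=[y,x]_r+(1-\lambda)|x-y|/2>0.
\end{align*}
By (b), some third point $w\in V$ must {\em block} the move, meaning that $[z_\lambda,w]_r\leq0$ for arbitrarily small $\lambda>0$. By continuity $w$ binds $x$. The move of $x$ towards $w$ must be blocked too. Hence {\em every point of $V$ is bound by at least two others.} This excludes form (A).

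In form (B), let $x,y,w$ be a triangle of halving edges, with circumcentre $p_i$. The point $z_\lambda$ is strictly closer to $p_i$ than $w$ is. So, by (\ref{near}), for small $\lambda>0$,
$$r(v(z_\lambda,w))=b(v(z_\lambda,w))\geq\ip{p_i}{v(z_\lambda,w)}>c(z_\lambda,w).$$
Thus $w$ does not block the move of $x$ towards $y$. If all edges are halving, no move is blocked, a contradiction. Otherwise there is a fourth point $x'$ whose edges are non-halving. Choose the vertex $x$ of the triangle so that it binds $x'$. Then $x'$ does not bind $x$, and again the move of $x$ towards $y$ is not blocked. So in forms (A) and (B) any $r\in\mathcal R$ will do.

\noi{\em Step 2: form (C).} Here $\binom m2+\ell=2m$. So in an $r$-solution each point is bound by exactly two others, each halving edge binds in both directions, and each other edge binds in exactly one. There are finitely many such binding patterns on the labels. Fix one. The set of $r\in\mathcal R$ which have a solution in $C$ with this pattern is closed, and it suffices to show that it is nowhere dense.

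On the $j$th non-halving edge, let $w$ bind $x$ according to the pattern, and let $y$ be the other point which binds $x$. Replacing $I_j$ by $-I_j$ if necessary, assume that $v(x,w)\in I_j$. Parametrize $I_j$ by angle, and let $\phi_j(V)$ be the angle of $v(x,w)$. Along the move of $x$ towards $y$, the angle of $v(z_\lambda,w)$ has derivative
$$\det(x-w,y-x)/|x-w|^2$$
at $\lambda=0$. By (i), this has a constant sign $\sigma_j$ on $C$. By compactness there are $\kappa,K>0$ such that, for all $j$ and all $V\in C$, its modulus is at least $\kappa$, and the derivative of $c(z_\lambda,w)$ at $0$ has modulus at most $K$. Fix $M>K/\kappa$.

The compact set $\Theta=\{(\phi_1(V),\dots,\phi_s(V)):V\in C\}$ has measure zero in $\R^s$. To see this, take four of the points, including both ends of the first non-halving edge. The other five edges among them form two triangles with a common side. Their directions determine the four points up to translation and dilation, and so determine $\phi_1$. The halving edges have fixed directions. Hence $\phi_1$ is a function of $\phi_2,\dots,\phi_s$ on $C$, and Fubini's theorem applies.

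Consequently, for every $d>0$ some translate $\xi+d\mathbb Z^s$ misses $\Theta$. By compactness there is $\eta\in(0,d/4)$ such that, for every $V\in C$, some $\phi_j(V)$ is at distance more than $\eta$ from $\xi_j+d\mathbb Z$.

Take $r\in\mathcal R$ with $h+\varepsilon<r<h+2\varepsilon$ on the arcs $I_j$; such functions are dense in $\mathcal R$. On each $I_j$ replace $r$ by the following continuous function $r'$ of the angle. On each maximal interval at distance more than $\eta$ from $\xi_j+d\mathbb Z$, it is affine with slope $\sigma_jM$ and agrees with $r$ at the midpoint. Across the gaps it is affine. As $d\to0$ we have $r'\to r$ uniformly, so $r'\in\mathcal R$ for small $d$.

Suppose that $V\in C$ were an $r'$-solution with the given pattern. Choose $j$ with $\phi_j(V)$ at distance more than $\eta$ from $\xi_j+d\mathbb Z$, and let $x,y,w$ be as above. The derivative of $[z_\lambda,w]_{r'}$ at $0$ is at least $M\kappa-K>0$. So $w$ does not block the move of $x$ towards $y$. No other third point binds $x$, and we have a contradiction.

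\noi{\em Step 3: breaking the ties.} Fix $r\in\mathcal R$ with no $r$-solution in $C$. Writing $v_1$ for the first coordinate of $v$, put
$$h_j(v)=\frac{r(v)-r(-v)}2+\frac{r(v)+r(-v)}2\,\sin(jv_1),\qquad j=1,2,\dots$$
Each $h_j$ is odd, and $-r(-v)\leq h_j(v)\leq r(v)$. So $h_j\in\mathcal H$ and $|h_j-h|\leq2\varepsilon$. We claim that for large $j$ there is no $h_j$-solution in $C$.

Otherwise, along a subsequence, there are $h_j$-solutions $V_j=(y_1^j,\dots,y_m^j)$ converging to some $V=(y_1,\dots,y_m)\in C$. As $h_j\leq r$, the tuple $V$ satisfies (a) for $r$. It therefore violates (b) for $r$. So there are a closed disc $D$ disjoint from $V$ and a number $\delta>0$ such that, for large $j$,
\begin{equation}\label{room}
[z,y_l^j]_r>\delta\qquad\text{for all }z\in D\text{ and }l=1,\dots,m.
\end{equation}

Let $f_y(z)$ be the first coordinate of $v(z,y)$. For a non-zero integer vector $(q_1,\dots,q_m)$ put $F=\sum_lq_lf_{y_l}$ and $F_j=\sum_lq_lf_{y_l^j}$. The function $F$ is real analytic on the connected set $\R^2\setminus V$. It is not constant, because it has no limit at $y_l$ when $q_l\neq0$. Hence $\nabla F\neq0$ almost everywhere. Also $F_j\to F$ in $C^2(D)$. Integration by parts gives $\int\chi\exp(\mathrm ijF_j)=O(1/j)$ for every smooth $\chi$ with compact support in $\mathrm{int}(D)\cap\{\nabla F\neq0\}$. Such $\chi$ approximate the indicator of $D$ in $L^1$, so $\int_D\exp(\mathrm ijF_j)\to0$.

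By Weyl's criterion, for $z$ uniform in $D$, the law of $(jf_{y_l^j}(z))_{l\leq m}$ modulo $2\pi$ converges to the uniform law on the torus. So for large $j$ there is $z\in D$ at which all $m$ sines are so close to $1$ that $r-h_j<\delta$ at each $v(z,y_l^j)$. By (\ref{room}), $[z,y_l^j]_{h_j}>0$ for all $l$. This contradicts (b) for $V_j$. \qed

\noi{\bf Proof of Lemma 3.} Apply Lemma 4 to each cell without a regular tuple. By Lemma 5, Lemma 6 applies to each other cell. By Baire's theorem some $h\in\mathcal H$ avoids all these countably many nowhere dense sets. For this $h$, every finite $h$-tied tuple lies in a cell of the second kind. So it has at most five points and is not an $h$-solution. There is no infinite $h$-tied set either, since it would contain an $h$-tied set of six points. \qed

\subsection{Proofs of the propositions}

\noindent{\bf Proof of Proposition 1.} Let $\mathcal O$ be the interior of the set of strongly unstable distributions. The uniform distributions on an even number of points with algebraically independent coordinates are dense in $\mathcal P(\R^2)$. So it suffices to show that each such $\mu_0$ is in the closure of $\mathcal O$.

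Take $h$ from Lemma 3, $\varepsilon$ from Lemma 1, and $\nu\in U(h-\varepsilon)$ from Lemma 2. Since $h-\varepsilon<b$, we have $\mu_0\{\ip pv>h(v)-\varepsilon\}\geq1/2$ for every $v$. Hence
$$(1-\delta)\mu_0+\delta\nu\in U(h-\varepsilon)\qquad\text{for all }\delta\in(0,1].$$
By Fact 1 and Lemma 1, $U(h-\varepsilon)\subseteq\mathcal O$. Now let $\delta\to0$. \qed

\noi{\bf Proof of Proposition 2.} Take a planar function $h_0$ from Lemma 3, and extend it to $\R^2$ so that it is positively homogeneous of degree one. Let $P$ be the orthogonal projection of $\R^k$ on $\R^2$, and put $h(v)=h_0(Pv)$ for $v\in S$. This function is odd and continuous. Put
$$\Phi(x,y)=h_0(Px-Py)-\frac{|x|^2-|y|^2}2,$$
so that $\Phi(x,y)=|x-y|\,[x,y]_h$ for $x\neq y$.

Suppose that $V$ is an $h$-solution. Then $\Phi=0$ on $V\times V$. If some $x\in V$ had $Px\neq x$, then $\Phi(Px,y)=(|x|^2-|Px|^2)/2>0$ for all $y\in V$. The point $Px$ would lie outside $V$ and violate (b). So $V$ lies in the plane, where it is an $h_0$-solution. This is impossible, and hence there is no $h$-solution.

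Take $\varepsilon$ from Lemma 1 and $f$ from Lemma 2. With $B$ from Fact 3, put $t=12B/(\varepsilon\sqrt n)$. Let $E_n$ be the set of profiles whose empirical distribution lies in $U(t(h-\varepsilon))$. It is open by Fact 1. Its members are strongly unstable by Lemma 1 and a dilation.

For large $n$, Lemma 2 applies to this $t$, and $\varepsilon t/6=2B/\sqrt n$. So Fact 3 and Markov's inequality give $\nu_t^{\otimes n}(E_n)\geq1/2$. As $f$ is odd, the Cauchy--Schwarz inequality gives
$$\frac14\leq\gamma^{\otimes n}(E_n)\,(1+t^2\|f\|^2)^n\leq\gamma^{\otimes n}(E_n)\exp\bigl(144B^2\|f\|^2/\varepsilon^2\bigr).$$
The last factor does not depend on $n$. \qed

\noi{\bf Proof of Proposition 3.} Consider the distributions with a density which is positive on some closed disc centred at $0$ and vanishes outside it. They are dense in $\mathcal P(\R^2)$, so $\mathcal O$ contains one of them, say $\mu$, with disc $D$. Choose $p_1,p_2,\ldots\in D$ whose empirical distributions $\mu_n$ converge to $\mu$. Then $\mu_n\in\mathcal O$ for large $n$.

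Let $Z=D\times[0,2]$. Take $n$ {\em low} and $n$ {\em high} voters, with the strictly concave pay-offs
\begin{align*}
u_i^-(x,t)&=-|x-(1-t)p_i|^2-n^2t^2,\\
u_i^+(x,t)&=-|x-(1-t)p_i|^2-(t-2)^2,\qquad i=1,\dots,n.
\end{align*}
Their ideal points are $(p_i,0)$ and $(-p_i,2)$ respectively.

\noi{\em The core.} Let $z=(0,1)$, an interior point of $Z$. No low voter strictly prefers to $z$ a point with $t\geq1$. No high voter strictly prefers to $z$ a point with $t\leq1$. So $z$ is in the core. It beats every other point with $t=1$. On a slice $D\times\{t\}$ with $t\neq1$ the voters are Euclidean, with ideal points $(1-t)p_i\in D$. For large $n$ that electorate is strongly unstable, so every point of the slice is beaten within the slice. Thus the core is $\{z\}$.

\noi{\em A limit of stable sets.} Suppose that there is a stable set $V_n$ for infinitely many $n$. Use the coordinate $s=nt$, and let $d$ be the diameter of $D$. Every low voter strictly prefers any $(w,0)\in Z$ to any point with $s>d$. So each $(w,0)$ belongs to $V_n'=V_n\cap\{s\leq d\}$ or is beaten by a point of $V_n'$. Along a subsequence the closures of the $V_n'$ converge, in the Hausdorff metric, to a non-empty compact set $V\subseteq D\times[0,d]$.

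On $D\times[0,d]$, up to an additive constant, the low and high pay-offs converge to $-|x-p|^2-s^2$ and $-|x-p|^2$, uniformly in the policy and in $p\in D$. For $x\neq y$ put
$$F_{xy}(\Delta)=\mu\{p:|y-p|^2-|x-p|^2>\Delta\},$$
$$Q(x,s;y,s')=\tfrac12F_{xy}(0)+\tfrac12F_{xy}(s^2-s'^2).$$
Lines are $\mu$-null. So, along policies converging to $(x,s)$ and $(y,s')$, the share of voters who strictly prefer the first converges to $Q(x,s;y,s')$. Also $Q(x,s;y,s')+Q(y,s';x,s)=1$. Internal stability therefore gives
\begin{equation}\label{half}
Q(x,s;y,s')=1/2\qquad\text{for }(x,s),(y,s')\in V\text{ with }x\neq y.
\end{equation}

Say that $w\in D$ {\em escapes} $(y,s')$ if either
\begin{itemize}
\item $w\neq y$ and $Q(w,0;y,s')>1/2$; or
\item $|w-p|^2<|y-p|^2+s'^2$ for all $p\in D$.
\end{itemize}
In both cases, along any sequence of policies converging to $(y,s')$, eventually at least half of the voters strictly prefer $(w,0)$. So if $w$ escapes every point of $V$, then by compactness, for large $n$ in the subsequence, $(w,0)$ is neither in $V_n'$ nor beaten by a point of $V_n'$. That is a contradiction, and it remains only to find such a $w$.

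\noi{\em Finding $w$.} Suppose first that $V\subseteq D\times\{0\}$, or that all points of $V$ have the same $x$. Then the projection of $V$ on $D$ is internally stable for $\mu$, in the first case by (\ref{half}). As $\mu\in\mathcal O$, some $w\in D$ beats all of this projection. For $(y,s')\in V$ we get $Q(w,0;y,s')\geq F_{wy}(0)>1/2$.

Otherwise $V$ contains a point $(x,s)$ with $s>0$, and a point whose projection differs from $x$. Take $w=x$. Let $(y,s')\in V$ with $y\neq x$. The density is positive on $D$, so $0<F_{xy}(0)<1$. By (\ref{half}), $0<F_{xy}(s^2-s'^2)<1$, and therefore $F_{xy}(-s'^2)>F_{xy}(s^2-s'^2)$. Hence $Q(x,0;y,s')>1/2$. By (\ref{half}) again, this shows that $(x,0)\notin V$. So any point $(x,s')\in V$ has $s'>0$, and $w$ escapes it by the second alternative. \qed

\noi{\em Remark 2} The genericity in Proposition 1 refers to distributions, with neither the number of voters nor the support held fixed. The small group of tie-breakers in its proof may have distant ideal points. We make no claim of genericity for a fixed number of voters. Proposition 2 shows that non-existence also arises from ordinary sampling.

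\section{Concluding remarks}

Strong instability also rules out a well-known weakening of the stable set. A subsolution in the sense of Roth (1976) need not beat all other policies. It must, however, be internally stable and beat every policy which beats one of its members. For a strongly unstable electorate, any non-empty internally stable set is beaten in its entirety by one policy, which it therefore does not beat. So the electorates of Propositions 1 and 2 have no non-empty subsolution either.

Three questions remain open. First, we have proved density only in the plane. For $k\geq3$ we obtain a non-empty open set, and density by our method would need a substitute for Lemmas 5 and 6. Second, our argument gives no numerical bound on the smallest electorate without a stable set. Third, the pay-offs in Proposition 3 are not Euclidean. We do not know whether an even number of Euclidean voters with a non-empty core always has a stable set.

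\end{document}
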